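\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\medskip\noindent{\bf Proof.}}{\hfill$\Box$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\diam}{\mathrm{diam}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{\bf The median trick in constant memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The median-of-means estimator achieves exponential confidence under heavy tails without knowing the scale of the data, but it stores about $\log(1/\delta)$ block means. Bubeck, Cesa-Bianchi and Lugosi asked whether the same guarantee is possible with constant time and space per observation. We show that it is, in every normed space. The main tool is a deterministic one-pass majority vote that keeps a single vector and a constant number of words. If four fifths of its $k$ inputs, in any order, lie in a ball of unknown radius $r$, then it ends within $O(r)$ of the center, up to a term exponentially small in $k$. As a result, the confidence of any streaming estimator can be boosted with a constant number of extra registers. On the real line we also attain the optimal sub-Gaussian constant $\sqrt2$, to any fixed accuracy, in constant memory and with unknown variance.
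\end{abstract}

\section{Introduction}

We consider the problem of estimating the mean $\mu$ of observations $X_1,X_2,\ldots$ that arrive one at a time and cannot be read again. All that is assumed about their tails is that $\E|X_t-\mu|^{1+\epsilon}\le v$ for some $\epsilon\in(0,1]$ and $v>0$. Given $\delta\in(0,1)$, the goal is an estimate that satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
|\hmu_n-\mu|\le C\,v^{\frac1{1+\epsilon}}\left(\frac{\log(2/\delta)}{n}\right)^{\frac{\epsilon}{1+\epsilon}} .
\end{equation}

Bubeck, Cesa-Bianchi and Lugosi \cite{BCL13} showed that estimators with this property lead to optimal regret in heavy-tailed bandit problems. Each of the estimators they examined has a drawback. The truncated mean needs a bound on a raw moment and is not translation equivariant. Catoni's estimator \cite{Cat12} needs the variance and stores the sample. The median of means \cite{NY83,JVV86,AMS99} needs neither $v$ nor $\epsilon$, but it stores $k\asymp\log(1/\delta)$ block means. They asked whether one can match the median of means with constant time and space per update.

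The same question arises whenever the median trick is used. In a normed space, $k$ weak estimates are combined through their geometric median \cite{Min15} or through their pairwise distances \cite{NY83,HS16}. All $k$ estimates are kept, and each may be a large matrix or a function. Clipped stochastic gradient methods keep a single Euclidean vector \cite{TPBR22,DNPSV24}, but they are tuned using the scale of the noise.

Quantile sketches give partial answers. An approximate median of $k$ numbers can be found while storing $O(\log k)$ of them \cite{GK01}, which is optimal for deterministic comparison-based sketches \cite{CV20}. For streams in random order a constant number suffices \cite{MV12}, but the median trick needs the much smaller failure probability $e^{-\Omega(k)}$. The closest result is the deterministic sketch of Gupta, Singhal and Wu \cite{GSW24}, which uses a constant number of words when the data come from a fixed universe whose elements fit in a word. Applied to block means, it settles the memory question on the line in that model. Applied to each coordinate, it also covers $\ell_p$ norms, for which coordinatewise medians are adequate \cite{Nar18}. For general norms they are not. The points $e_i-\frac1k(1,\ldots,1)$ of $\R^k$, $k\geq3$, lie in the unit ball of $\|x\|_2+A|\sum_jx_j|$, while their coordinatewise median has norm at least $A$. For arbitrary norms, Narayanan \cite{Nar18} gave a deterministic linear-time algorithm that works on the stored points.

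In this paper we give a substitute for the median that works in one pass in any normed space. It keeps one vector and a constant number of words, and spends constant time on each input. For every sequence $z_1,\ldots,z_k$ and every ball $B(\theta,r)$ containing four fifths of the points, its output satisfies
\[
\|x-\theta\|\le C\Bigl(r+2^{-k}\max_{i,j}\|z_i-z_j\|\Bigr).
\]
It is given no information about the location or the scale of the data. Applied to block means, it yields \eqref{eq:goal} for all $\epsilon$ and $v$ at once, which answers the question of \cite{BCL13}. Because the guarantee is deterministic, it also covers martingale noise.

On the line we go beyond the median of means. Lee and Valiant \cite{LV22} achieved the error $(1+o(1))\sigma\sqrt{2\log(1/\delta)/n}$ with unknown variance $\sigma^2$, using an estimator that revisits the whole sample. The constant $\sqrt2$ is optimal even for Gaussian data \cite{Cat12}. We show that it can be approached arbitrarily well in one pass and constant memory.

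We use the following model. A word has $O(\log n)$ bits, where $n$ is the length of the stream. We charge unit cost for word operations, real arithmetic and comparison, reading or shifting the binary exponent of a real, adding or scaling vectors, and evaluating the norm. We never pack information into the digits of a real number. Stored vectors are sums or convex combinations of observations, and all combinatorial information is held in words.

We first describe the vote and analyze it with an idealized memory. We then compress this memory, and derive the consequences for mean estimation and bandits. The optimal constant is treated last.

\section{A majority vote in normed spaces}

The majority vote of Boyer and Moore \cite{BM91} keeps a candidate and a number of votes. An input equal to the candidate adds a vote, and any other input cancels one. In our setting no two inputs need be equal, and we do not know which distance should count as agreement. We therefore attach a radius to each vote. A distant input cancels the vote of smallest radius, and the two are replaced by two votes at a scale on which they agree. An input that contradicts no vote pulls the candidate towards itself. A vote of radius $s$ resists this pull with weight $1/s$, as in Weiszfeld's iteration for the geometric median \cite{Wei37}. The procedure is given in Figure~\ref{fig:vote}.

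\begin{figure}[t]
\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf Majority vote with radii:}

\medskip\noindent
{\em Parameter:} $a\ge8$.

\medskip\noindent
Keep a point $x$, initially the first input, and a multiset $S$ of radii in $[0,\infty)$, initially empty. For each input $z$, let $d=\|z-x\|$ and do one of the following.
\begin{itemize}
\item {\em Cancel}, if $S$ contains a radius at most $d$. Remove a smallest radius and insert two copies of $ad$.
\item {\em Move}, otherwise. Let $P=\sum_{s\in S}1/s$, and let $\hP$ be any number in $[P,(1+1/a)P]$. Replace $x$ by
\[
x'=x+\lambda(z-x),\qquad \lambda=1/\max(1,\hP d),
\]
and insert one copy of $a\|z-x'\|$.
\end{itemize}
Between rounds, any radii in $S$ may be raised.
\end{minipage}}
\caption{The majority vote.}
\label{fig:vote}
\end{figure}

The freedom to raise radii is what allows $S$ to be compressed. We say that a raise from $s$ to $s'$ \emph{crosses} $\tau$ if $s\le\tau<s'$. The next proposition shows that only the crossings of one threshold matter.

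\begin{proposition}\label{prop:vote}
Let $\theta$ be any point, $r\ge0$ and $\tau\ge a^2r$. Suppose that, among the inputs processed so far, $g$ lie in the closed ball $B(\theta,r)$ and $b$ do not, and that $u$ raises have crossed $\tau$. If
\[
(1-6/a)\,g>3b+u,
\]
then $\|x-\theta\|\le r+\tau/2$.
\end{proposition}

\begin{proof}
Let $\rho=(\|x-\theta\|-r)_+$. This is a convex and $1$-Lipschitz function of $x$ that vanishes on the ball. Let $\psi(s)=\min(\rho/s,1)$, where $\psi(0)$ is $0$ if $\rho=0$ and $1$ otherwise. Define
\[
\Phi=\sum_{s\in S}h(s),\qquad
h(s)=\begin{cases}1-2\psi(s)&\text{if }s\le\tau,\\ -\psi(s)&\text{if }s>\tau.\end{cases}
\]
Each $h(s)$ is nonincreasing in $\rho$, and in both cases
\begin{equation}\label{eq:h}
-\psi(s)\le h(s)\le1-2\psi(s).
\end{equation}
If $\Phi>0$, then some $s\le\tau$ has $\psi(s)<1/2$, and so $\rho\le\tau/2$. Since $\Phi$ starts at $0$, it suffices to prove $\Phi\ge(1-6/a)g-3b-u$.

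\medskip\noindent{\bf First step: raises.}
Since $\psi$ is nonincreasing in $s$, a raise that does not cross $\tau$ cannot decrease $\Phi$. A raise of $s$ that crosses $\tau$ changes $\Phi$ by at least $-\psi(s)-(1-2\psi(s))\ge-1$.

\medskip\noindent{\bf Second step: any input costs at most $3$.}
In a cancellation, the removed radius satisfies $s\le ad$. By \eqref{eq:h}, the change in $\Phi$ is
\[
2h(ad)-h(s)\ge-2\psi(s)-(1-2\psi(s))=-1.
\]
In a move, all radii in $S$ are positive, and the sum of their terms is $2P$-Lipschitz in $\rho$. It therefore drops by at most $2P\lambda d\le2$. The new radius contributes at least $-1$.

\medskip\noindent{\bf Third step: an input in the ball gains at least $1-6/a$.}
For such an input, $\rho\le d\le\rho+2r$. Since $\tau\geq a^2r$,
\begin{equation}\label{eq:far}
ad>\tau\quad\text{implies}\quad \rho/d\ge1-2/a.
\end{equation}
Each radius inserted in this round is at least $a$ times the value of $\rho$ at the end of the round, so it has $\psi\le1/a$. It contributes at least $1-2/a$ if it is at most $\tau$, and at least $-1/a$ otherwise.

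Consider a cancellation. If $ad\le\tau$, the gain is at least $2(1-2/a)-1$. If $ad>\tau$, the removed radius $s\le d$ has $\psi(s)\ge\rho/d$. By \eqref{eq:h} and \eqref{eq:far}, its removal gains at least $1-4/a$. The two insertions cost at most $2/a$.

Now consider a move. By convexity, the new value of $\rho$ is at most $(1-\lambda)\rho$, so none of the old terms decreases. If the inserted radius is at most $\tau$, the gain is at least $1-2/a$. Otherwise $a(1-\lambda)d>\tau$, which implies $\lambda=1/(\hP d)<1$ and $ad>\tau$. Every old radius satisfies $s>d\ge\rho$, so its term increases by at least $\lambda\rho/s$. By \eqref{eq:far}, the gain is at least
\[
P\lambda\rho-\frac1a=\frac{P}{\hP}\cdot\frac{\rho}{d}-\frac1a\ge\Bigl(1-\frac1a\Bigr)\Bigl(1-\frac2a\Bigr)-\frac1a\ge1-\frac4a .
\]
This concludes the proof.
\end{proof}

If $S$ is stored exactly, we already have an algorithm that uses a single vector. With $a=40$, at every time, $x$ is within $801r$ of the center of every ball of radius $r$ containing four fifths of the inputs seen so far. However, $S$ grows by one radius per round.

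\subsection{A priority queue in a few words}

We round radii up to powers of two and store their exponents, which we call keys. What we need is a priority queue that may raise keys, as the soft heap of Chazelle \cite{Cha00} does. Here the purpose is to save space, and each threshold may be crossed only rarely over the whole run. The idea of encoding a dyadic partition with a constant number of bits per node is taken from \cite{GSW24}. In place of their recursive construction, we use multiplicative weights \cite{LW94} to decide where keys are rounded.

\begin{lemma}\label{lem:queue}
Let $\eta\in(0,1)$, and let $N\ge2$ and $1\le D\le N^2$ be integers. There is a deterministic structure that maintains a multiset of keys in $\Z\cup\{-\infty\}$ under at most $N$ operations, each an insertion or the deletion of a smallest key. It may raise stored keys, and it has the following properties, with constants depending only on $\eta$.
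\begin{enumerate}
\item[(i)] If $J$ is the largest key ever inserted, then each integer $y\ge J-D$ is crossed by at most $\eta N$ raises.
\item[(ii)] It uses $O(\log N)$ bits, including work space, and $O(1)$ reference keys.
\item[(iii)] Each operation takes constant time, apart from $O(\log N)$ rebuilds that take time $(\log N)^{O(1)}$ each.
\item[(iv)] In constant time it returns the smallest key and, if this key is finite, an upper bound on $\sum_j2^{-j}$, summed over the stored keys, that is accurate to a factor $1+\eta$. It can list the keys with their multiplicities in time $(\log N)^{O(1)}$.
\end{enumerate}
\end{lemma}

In our applications a key stands for a floating-point number, so a reference key occupies one real register.

\begin{proof}
Let $B$ be the least power of two with $B\ge16/\eta$. Round $D$ up to the least power of two $2^\ell\geq\max(D,B)$. We may assume $N\ge B^2\ell$, since otherwise $N$ is bounded in terms of $\eta$ and all keys can be stored. In the first three steps we suppose that all keys lie in $\{1,\ldots,D\}$. Let $m=\lceil N/(B^2\ell)\rceil$, and divide the operations into epochs of length $Bm$. The number of epochs is $E\le B\ell$.

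\medskip\noindent{\bf First step: the structure.}
We keep a partition of $\{1,\ldots,D\}$ into dyadic intervals, called cells, and an integer load $c(y)$ that is constant on each cell. The weight of $y$ is $(1+\frac1{2B})^{c(y)}$, and $W$ is the total weight. Initially there are $B$ equal cells and all loads are zero. We maintain the invariant that a cell with more than one element has weight at most $W/B$.

At the start of an epoch, collect the cells into groups from left to right. A group starts with one cell, and takes further cells for as long as its weight stays at most $W/B$. Two consecutive groups together weigh more than $W/B$, so there are at most $2B$ groups. Call a group light if its weight is at most $W/B$. By the invariant, every other group is a single integer.

During the epoch, each inserted key is raised to the right endpoint of its group. We count the number $n_G$ of insertions into each group $G$. At the end of the epoch we rebuild, as follows.
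\begin{enumerate}
\item[(a)] For each light group $G$, add $\lfloor n_G/m\rfloor$ to the load of all its elements.
\item[(b)] Halve every cell that now violates the invariant.
\item[(c)] Cut the stored keys, in increasing order, into chunks of $m$, and raise each chunk to its largest key. Raise the fewer than $m$ remaining keys to $D$.
\end{enumerate}
The increments in (a) sum to at most $B$, and $(1+\frac1{2B})^j\le1+j/B$ for $0\le j\le B$. Hence each weight at most doubles, and the new total weight satisfies
\begin{equation}\label{eq:W}
W\le W'\le(1+1/B)W .
\end{equation}
One halving therefore restores the invariant. At most $B$ cells are halved, since each of them weighs more than $W'/B$. Cells are never merged, so every stored key is the right endpoint of a cell.

\medskip\noindent{\bf Second step: crossings.}
For the analysis, apply (a) to the last epoch even if it is incomplete. By \eqref{eq:W}, the final weight of any $y$ is at most $De^{E/B}\le e^{2\ell}$. Since $\log(1+\frac1{2B})\ge\frac1{3B}$, the final load satisfies $c(y)\le6B\ell$.

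An insertion can cross $y$ only if it falls in the group $G$ containing $y$ and this group is light. As $n_G\le m(\lfloor n_G/m\rfloor+1)$, insertions cause at most $m(c(y)+E)$ crossings in total. In each execution of (c), the keys that cross $y$ all belong to one chunk, or all belong to the remainder. The total number of crossings is thus at most
\[
m\bigl(c(y)+2E\bigr)\le8mB\ell\le16N/B\le\eta N .
\]

\medskip\noindent{\bf Third step: space and time.}
The cells are the leaves of a full binary tree, which we write in preorder with one bit per node. At each leaf we write two numbers in unary: the signed difference between its load and that of the preceding leaf, and the number of chunks at its right endpoint. There are at most $B(E+1)$ leaves. The absolute load differences sum to at most $2BE$, because (a) adds at most $2B$ to this sum. There are at most $N/m\le B^2\ell$ chunks. The string therefore has $O(B^2\ell)=O(\log N)$ bits.

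The string can be scanned without a stack: after a leaf ending at $y$, the next node is the largest dyadic interval starting at $y+1$. After multiplication by $(2B)^{6B\ell}$, all weights are integers of $O(\log N)$ bits. Thus (a), (b), (c) and the grouping take a constant number of scans, each of which keeps $O(1)$ running totals and writes a new string. They use $O(\log N)$ bits and time $(\log N)^{O(1)}$. The same holds for listing the keys.

During an epoch we keep an explicit table of keys and multiplicities. It has entries for the group endpoints, the $B$ lowest chunks (or all chunks, if there are fewer), and the remainder. An epoch has at most $Bm$ deletions, so the other chunks are not touched. Their contribution to $\sum_j2^{-j}$ is computed during the rebuild. Operations and queries then involve only this number and $O(B)$ table entries. All the sums have nonnegative terms. Floating-point arithmetic with $O(\log N)$ bits and upward rounding therefore gives the required accuracy.

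\medskip\noindent{\bf Fourth step: unbounded keys.}
Divide $\Z$ into pages $((i-1)D,iD]$. If the largest key inserted so far lies in page $i$, we keep one copy of the structure for page $i$ and one for page $i-1$. All lower keys are raised to the floor $f=(i-2)D$, and only their number is stored. Until a finite key arrives, $f=-\infty$. When $i$ increases, we add the sizes of the abandoned copies to this number and start the new copies, all in constant time. Keys are stored relative to $f$.

We always have $f\le J-D$. An integer $y\ge J-D$ can therefore be crossed only inside the copy for its own page, and (i) follows from the second step. Each rebuild is preceded by $Bm$ operations on its copy, so there are at most $B\ell$ rebuilds in all.
\end{proof}

Combining Proposition~\ref{prop:vote} and Lemma~\ref{lem:queue} gives our main result.

\begin{theorem}\label{th:main}
For each $k$ there is a deterministic algorithm that reads points $z_1,\ldots,z_k$ of a normed space once, in constant worst-case time per point. It stores one vector, $O(1)$ real numbers and $O(\log(2k))$ bits. Its output $x$ is a convex combination of the inputs. For every ball $B(\theta,r)$ that contains at least $4k/5$ of them,
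\[
\|x-\theta\|\le1601\,r+80\cdot2^{-k}\,\diam,\qquad\text{where }\ \diam=\max_{i,j}\|z_i-z_j\| .
\]
\end{theorem}

\begin{proof}
Run the vote with $a=40$. A radius $s$ is inserted as the key $\lceil\log_2s\rceil$ into the queue of Lemma~\ref{lem:queue}, with $N=3k$, $D=k$ and $\eta=1/60$. The raises made by the queue can be regarded as happening at the end of the round. During a rebuild we perform a constant number of steps per arriving point and ignore these points. Rebuilds take total time $(\log 3k)^{O(1)}$. If the constant is large enough, at most $k/100$ points are ignored.

The claim is trivial if $\diam=0$. Otherwise, let $\tau$ be the least power of two that is at least $\max(1600r,\,80\cdot2^{-k}\diam)$. Rounding up to a power of two never crosses $\tau$. Since $x$ stays in the convex hull of the inputs, $2^J\le80\,\diam$, and so $\log_2\tau\ge J-k$. By Lemma~\ref{lem:queue}(i), at most $k/20$ raises cross $\tau$. We apply Proposition~\ref{prop:vote} with $g\ge0.79k$, $b\le0.2k$ and $u\le0.05k$. Its condition holds because $0.85\cdot0.79>0.65$.
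\end{proof}

The algorithm sees the data only through distances and convex combinations. It therefore commutes with translations and with linear isometries.

\subsection{Vote of means}

Theorem~\ref{th:main} turns a bound in expectation into a bound with exponential confidence. Below, $C$ denotes an absolute constant that may change from one statement to the next, and normed spaces are separable and complete.

\begin{lemma}\label{lem:boost}
Let $\delta\in(0,1)$ and $k=\lceil2\log_2(2/\delta)\rceil$. Let $Z_1,\ldots,Z_k$ be random vectors such that, for some fixed $\theta$ and $w$,
\[
\E\bigl[\|Z_j-\theta\|\ \big|\ Z_1,\ldots,Z_{j-1}\bigr]\le w\qquad\text{for all }j.
\]
Then, with probability at least $1-\delta$, the algorithm of Theorem~\ref{th:main} returns $x$ with $\|x-\theta\|\le Cw$.
\end{lemma}

\begin{proof}
Given the past, each $Z_j$ lies outside $B(\theta,2^{10}w)$ with probability at most $2^{-10}$. By a union bound over sets of $\lceil k/5\rceil$ indices, more than $k/5$ of them do so with probability at most $2^k2^{-2k}$. Also, $\max_j\|Z_j-\theta\|>2^kw$ with probability at most $k2^{-k}$. Outside these two events, Theorem~\ref{th:main} gives the claim. Finally, $(k+1)2^{-k}\le2\cdot2^{-k/2}\le\delta$.
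\end{proof}

The $Z_j$ may be the outputs of any streaming estimator, restarted on $k$ consecutive parts of the stream. The algorithm does not need to know $w$.

To estimate a mean without knowing the length of the stream, we work in stages $i=0,1,\ldots$. Stage $i$ reads $k$ blocks of $2^i$ observations and feeds their averages to a fresh vote. For $n\ge k$, the \emph{vote-of-means} estimate $\hmu_n$ is the output of the last stage completed by time $n$. It depends on no parameter other than $\delta$, and it is updated in constant time. It stores $O(1)$ words and reals, and three vectors: the block sum, the candidate and the last output.

\begin{theorem}\label{th:mean}
Let $k=\lceil2\log_2(2/\delta)\rceil$ and $n\ge k$.
\begin{enumerate}
\item[(i)] Let the $X_t$ be i.i.d.\ with mean $\mu$ in a normed space, and let $m=\lceil n/(4k)\rceil$. With probability at least $1-\delta$,
\[
\|\hmu_n-\mu\|\le C\,\E\Bigl\|\frac1m\sum_{t=1}^mX_t-\mu\Bigr\| .
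\]
\item[(ii)] Let the $X_t$ take values in $\R$ or in a Hilbert space. Suppose that, given the past, each $X_t$ has mean $\mu$ and satisfies $\E\|X_t-\mu\|^{1+\epsilon}\le v$, where $\epsilon\in(0,1]$. With probability at least $1-\delta$,
\[
\|\hmu_n-\mu\|\le C\,v^{\frac1{1+\epsilon}}\,(k/n)^{\frac{\epsilon}{1+\epsilon}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $i$ is the last completed stage, then $n<(2^{i+2}-1)k$, and so $2^i\ge m$. The expected error of an i.i.d.\ average is nonincreasing in the sample size, by Jensen's inequality. Thus (i) follows from Lemma~\ref{lem:boost}.

For (ii) we use the inequality of von Bahr and Esseen \cite{vBE65}: real martingale differences satisfy $\E|\sum_t\xi_t|^p\le2\sum_t\E|\xi_t|^p$ for $p\in[1,2]$. It extends to Hilbert spaces by applying it to an independent standard Gaussian linear functional and averaging. Given the past, the expected error of each block average is therefore at most $(2v\,m^{-\epsilon})^{1/(1+\epsilon)}$, and Lemma~\ref{lem:boost} applies.
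\end{proof}

Part (ii) is the bound \eqref{eq:goal}. Even with unlimited memory, one cannot dispense with a condition of the form $n\ge c\log(1/\delta)$. Nor can one dispense with the dependence of the estimator on $\delta$ when the scale is unknown \cite{DLLO16}.

We now return to the bandit problem of \cite{BCL13}. The $s$-th pull of arm $i$ yields a real reward $X_{i,s}$. Let $\Delta_i=\max_j\mu_j-\mu_i$, let $T_i(n)$ be the number of pulls of arm $i$ in $n$ rounds, and let $R_n=\sum_i\Delta_i\,\E T_i(n)$ be the regret.

\begin{theorem}\label{th:bandit}
Suppose that the rewards of each arm $i$ satisfy the conditions of Theorem~\ref{th:mean}(ii) with mean $\mu_i$. Given $v$, $\epsilon$ and $n\geq2$, there is an index policy that stores $O(1)$ words and reals per arm, updates one index in constant time per round, and satisfies
\[
R_n\le C\sum_{i\,:\,\Delta_i>0}\left(\Bigl(\frac{Cv}{\Delta_i}\Bigr)^{1/\epsilon}+\Delta_i\right)\log n .
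\]
\end{theorem}

\begin{proof}
We use the robust {\sc ucb} rule of \cite{BCL13} with the fixed level $\delta=n^{-2}$. Let $w_s$ be the bound of Theorem~\ref{th:mean}(ii) for sample size $s$. An arm pulled $s$ times has index $+\infty$ if $s<k$, and $\hmu_{i,s}+w_s$ otherwise. With probability at least $1-2/n$, the bound holds for all $k\le s\le n$, both for arm $i$ and for a fixed optimal arm. On this event, arm $i$ can be pulled for the $(s+1)$-th time only if $s<k$ or $2w_s\ge\Delta_i$. Hence
\[
\E T_i(n)\le k+3+k\,v^{1/\epsilon}(2C/\Delta_i)^{1+1/\epsilon}.
\]
Multiplying by $\Delta_i$ and summing gives the result.
\end{proof}

\subsection{The optimal constant}

The numerical constant in Theorem~\ref{th:mean} is poor. We now show that on the line this loss is not forced by the memory constraint.

\begin{theorem}\label{th:sharp}
For each $\gamma>0$ there is a constant $C_\gamma$ with the following property. If $C_\gamma\le\log(1/\delta)\le n/C_\gamma$, there is a deterministic one-pass estimator, depending only on $n$, $\delta$ and $\gamma$, such that for all i.i.d.\ real observations with mean $\mu$ and finite variance $\sigma^2$, with probability at least $1-\delta$,
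\[
|\hmu-\mu|\le(1+\gamma)\,\sigma\sqrt{\frac{2\log(1/\delta)}{n}} .
\]
It stores $O_\gamma(1)$ words and reals and takes $O_\gamma(1)$ time per observation. The final value is extracted within the same memory, in time polynomial in $\log(1/\delta)$.
\end{theorem}

The estimator compares pairs of hypothetical standard deviations. For each pair it uses an asymmetric version of Catoni's influence function \cite{Cat12}. The function is chosen to have bounded variation, so that its sum over the data can be read off the queue. We need the following uniform deviation bound. Bounds of this type are known \cite{AJK21}, and a proof is given in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:unif}
Let $Y,Y_1,\ldots,Y_k$ be i.i.d.\ with finite variance, and let $x>0$. With probability at least $1-(k+1)^2e^{1-x}$, every nonnegative polynomial $q$ of degree at most two satisfies
\[
\sum_{i=1}^k\log q(Y_i)\le k\bigl(\E\,q(Y)-1\bigr)+x .
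\]
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{th:sharp}.}
It suffices to treat $\gamma\le1/10$ and to obtain the factor $1+O(\gamma)$. Put
\[
L=\log\frac1\delta,\qquad k=\Bigl\lceil\frac{C_1L}{\gamma^2}\Bigr\rceil,\qquad t=\sqrt{\frac{2(1+2\gamma)L}{k}},\qquad \Lambda=\log\frac{1+\gamma}{\gamma},
\]
where $C_1$ is a large absolute constant. Choose $\eta$, depending only on $\gamma$, such that $\eta\le\gamma t$ and $(4\Lambda+3)\eta k\le\gamma L$. Throughout, $C_\gamma$ is taken large enough.

\medskip\noindent{\bf First step: what is stored.}
Apply the vote of means, at level $\delta/3$, to the first $\lceil\gamma n\rceil$ observations, and call the result $\kappa$. From the later observations form $k$ block averages $Z_1,\ldots,Z_k$, with blocks of length $b=\lfloor(1-3\gamma)n/k\rfloor$. We have $kb\ge(1-4\gamma)n$. By Theorem~\ref{th:mean} and the choice of $C_1$, with probability at least $1-\delta/3$,
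\begin{equation}\label{eq:s0}
s_0^2:=\sigma^2/b+(\kappa-\mu)^2\le(1+\gamma)\,\sigma^2/b .
\end{equation}
We condition on such a value of $\kappa$.

Let $Y_i$ be $Z_i-\kappa$ rounded towards zero to $p=1+\lceil\log_2(1/\eta)\rceil$ significant binary digits. The $Y_i$ are i.i.d.\ with $\E Y_i^2\le s_0^2$, and their mean $\nu$ satisfies
\begin{equation}\label{eq:round}
|\kappa+\nu-\mu|\le\eta s_0\le\gamma ts_0 .
\end{equation}
Index the positive numbers with $p$ significant digits by consecutive integers, in increasing order. We insert the indices of the positive $Y_i$ into one queue, and those of $|Y_i|$ for negative $Y_i$ into another. Both queues have parameters $\eta$, $N=k$ and $D=2^pk$. We also store $M=\max_i|Y_i|$.

Observations that arrive during a rebuild are ignored. There are at most $\gamma n$ of them. Whether an observation is ignored depends only on the past, so the others are still i.i.d.

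By Lemma~\ref{lem:unif} and Markov's inequality, except with probability
$(k+1)^2e^{1-(1+\gamma)L}+ke^{-2L}\le2\delta/3$,
we have $M\le e^Ls_0$ and
\begin{equation}\label{eq:quad}
\sum_{i}\log q(Y_i)\le k\bigl(\E\,q(Y_1)-1\bigr)+(1+\gamma)L
\end{equation}
for all nonnegative quadratics $q$. We work on this event. If $s_0>0$, take $q(y)=1\pm\alpha y+\alpha^2y^2/2$ with $\alpha=t/s_0$. Since $q(y)\ge e^{-\alpha|y|}$, inequality \eqref{eq:quad} gives
\begin{equation}\label{eq:range}
|\nu|\le M+ts_0 .
\end{equation}
This also holds trivially if $s_0=0$. If $M=0$ we output $\kappa$. Its error is at most $(1+\gamma)ts_0$, which suffices by \eqref{eq:s0}. From now on, $M>0$.

\medskip\noindent{\bf Second step: a statistic for each pair of scales.}
For $s,s'\ge e^{-L}M$, let $\alpha=2t/(s+s')$ and
\[
q_+(y)=1+\alpha y+\frac{(1+\gamma)t^2y^2}{s(s+s')},\qquad
q_-(y)=1-\alpha y+\frac{(1+\gamma)t^2y^2}{s'(s+s')} .
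\]
Minimizing over $y$ shows that $q_\pm\ge\gamma/(1+\gamma)=e^{-\Lambda}$. If $\gamma$ is replaced by $0$ in the quadratic coefficients, both polynomials remain positive, and their product is
\[
1+\frac{t^2y^2(s-s'+ty)^2}{ss'(s+s')^2} .
\]
Hence $q_+q_-\ge1$. The function $\phi=\min(\log q_+,\Lambda)$ therefore satisfies
\begin{equation}\label{eq:sandwich}
-\log q_-\le\phi\le\log q_+ .
\end{equation}
It takes values in $[-\Lambda,\Lambda]$ and has two monotone pieces, so its total variation is at most $4\Lambda$.

Let $\widetilde Y_1,\ldots,\widetilde Y_k$ be the signed numbers represented by the final contents of the queues, together with the zeros. Let $y_0=2^{-k}M$. By Lemma~\ref{lem:queue}(i), for each $y\ge y_0$, the numbers of $Y_i$ and of $\widetilde Y_i$ above $y$ differ by at most $\eta k$. The same holds below $-y$.

Let $\phi_0(y)$ be the value of $\phi$ at the projection of $y$ onto $[-y_0,y_0]$. Since $y_0/\min(s,s')\le e^L2^{-k}\le e^{-L}$, we have $|\phi_0|\le\eta$. The function $\phi-\phi_0$ vanishes on $[-y_0,y_0]$ and has total variation at most $4\Lambda$. Integration by parts gives
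\[
\Bigl|\sum_i\phi(\widetilde Y_i)-\sum_i\phi(Y_i)\Bigr|\le(4\Lambda+2)\eta k .
\]
By listing the queues and evaluating $\phi$ to accuracy $\eta$, we can thus compute a number $H(s,s')$ within $\gamma L$ of $\sum_i\phi(Y_i)$. Define
\[
V(s,s')=\frac{H(s,s')}{k\alpha}+\frac{t(s-s')}{4} .
\]
Recall that $(1+2\gamma)L/k=t^2/2$. If $s\ge s_0$, then \eqref{eq:sandwich} and \eqref{eq:quad} applied to $q_+$ give
\begin{equation}\label{eq:up}
V(s,s')\le\nu+\frac{(1+\gamma)ts}{2}+\frac{t(s+s')}{4}+\frac{t(s-s')}{4}\le\nu+(1+\gamma)ts .
\end{equation}
If $s'\ge s_0$, the same argument with $q_-$ gives
\begin{equation}\label{eq:down}
V(s,s')\ge\nu-\frac{(1+\gamma)ts'}{2}-\frac{t(s+s')}{4}+\frac{t(s-s')}{4}\ge\nu-(1+\gamma)ts' .
\end{equation}

\medskip\noindent{\bf Third step: the estimate.}
Let $\Gamma$ be the geometric progression of ratio $1+\gamma$ that starts at $e^{-L}M$ and ends with its first term above $M/(\gamma t)$. It has $O_\gamma(L)$ terms. With two nested loops we compute
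\[
V^*=\min_{s\in\Gamma}\ \max_{s'\in\Gamma}\ V(s,s') .
\]
Let $\widehat\nu$ be the projection of $V^*$ onto $[-M,M]$. We output $\hmu=\kappa+\widehat\nu$.

If $s_0>M/(\gamma t)$, then \eqref{eq:range} gives $|\widehat\nu-\nu|\le2M+ts_0\le(1+2\gamma)ts_0$. Otherwise $\Gamma$ contains a point $s_*\in[s_0,(1+\gamma)s_0]$, and
\[
\min_{s\in\Gamma}V(s,s_*)\le V^*\le\max_{s'\in\Gamma}V(s_*,s') .
\]
By \eqref{eq:up} and \eqref{eq:down}, $V^*$ lies in the interval of radius $(1+\gamma)ts_*$ around $\nu$. This interval meets $[-M,M]$ by \eqref{eq:range}, so it also contains $\widehat\nu$. In both cases, \eqref{eq:round} and \eqref{eq:s0} yield
\[
|\hmu-\mu|\le(1+4\gamma)\,ts_0\le(1+4\gamma)\,\sigma\sqrt{\frac{2(1+\gamma)(1+2\gamma)L}{(1-4\gamma)\,n}} ,
\]
as required.\hfill$\Box$

\section{Discussion and conclusions}

We have shown that the median trick can be carried out in any normed space with one vector and a constant number of words, without knowledge of location or scale. For real observations of finite variance, constant memory is even compatible with the optimal leading constant. For vectors, Theorem~\ref{th:mean} matches the order of the guarantees in \cite{Min15,HS16}. It does not give the sharper Euclidean bound of Lugosi and Mendelson \cite{LM19}, in which the dimension and the confidence level enter additively.

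The vote uses the linear structure in one way only. It needs a point $x'$ such that $\mathrm{dist}(x',y)\le(1-\lambda)\,\mathrm{dist}(x,y)+\lambda\,\mathrm{dist}(z,y)$ for all $y$. Theorem~\ref{th:main} therefore also holds, with geodesic steps, in geodesic spaces of global nonpositive curvature. Some such structure is necessary: in a general metric space, no deterministic algorithm achieves a constant factor with a linear number of distance evaluations \cite{Nar18}.

We have not optimized constants, and those of Lemma~\ref{lem:queue} are very large. For moderate $k$ it is better to run the procedure of Figure~\ref{fig:vote} with an ordinary heap, which still needs only one vector. Two questions remain. The median tolerates any fraction of outliers below $1/2$, whereas Proposition~\ref{prop:vote} stops at $1/4$, and we do not know whether a constant number of vectors can close this gap. We also do not know whether the term $2^{-k}\diam$ can be removed in constant memory. It is harmless under a moment assumption, but it leaves the compressed algorithm exposed to adversarial outliers of exponential size.

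\appendix
\section{Uniform bound for quadratics}\label{sec:app}

We prove Lemma~\ref{lem:unif} by the volume argument used for universal portfolios \cite{BK99}. Regard polynomials of degree at most two as functions on the support of $Y$. They form a space of dimension at most three, on which $\E|q(Y)|$ is a norm. The set $Q$ of nonnegative such functions with $\E\,q(Y)=1$ is therefore compact and convex, of dimension at most two. Let $\pi$ be the uniform distribution on $Q$, and let
\[
U=\int_Q\prod_{i=1}^kq(Y_i)\,d\pi(q),\qquad\text{so that }\ \E\,U=1 .
\]
For $q\in Q$, the set $\{(kq+q')/(k+1):q'\in Q\}$ has $\pi$-measure at least $(k+1)^{-2}$. Each of its members is pointwise at least $\frac{k}{k+1}q$. Hence $\prod_iq(Y_i)\le e(k+1)^2U$ for all $q\in Q$. By Markov's inequality, the right-hand side is at most $e^x$ with the stated probability.

A nonnegative quadratic with $\E\,q(Y)>0$ belongs to $Q$ after normalization, and $\log\E\,q(Y)\le\E\,q(Y)-1$. If $\E\,q(Y)=0$, then $q$ vanishes on the support and the claim is trivial.

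\end{document}
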